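# Sanitizing Littlestone Classes at the Discrepancy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private sanitization: given $n$ points and a class $\mathcal H$, estimate how many of the points each $h\in\mathcal H$ accepts, under approximate differential privacy. This is known to be possible exactly for Littlestone classes, and the best general error bound grows as $\sqrt n$. We determine the optimal rate for every Littlestone class. Up to polylogarithmic factors in $n$, it equals $D(n)$, the largest discrepancy of $\mathcal H$ on $n$ points.

Quantitatively, for Littlestone dimension $d$ and dual VC dimension $v$, we give an $(\varepsilon,\delta)$-private sanitizer with maximum error
$$\mathrm{poly}(d,\log(n/\delta))\cdot v^{1/4}\,D(\varepsilon n)/\varepsilon .$$
Both the class and the domain may be infinite, and the exponent $1/4$ is optimal.

The algorithm publishes about $\varepsilon n\sqrt v$ samples from a sparse exponential mechanism, far more than composition theorems allow at this accuracy. It uses the early samples to learn a correlated Gaussian noise that protects the later ones. The main new ingredient is a procedure that learns a matrix factorization from random rows, with guarantees independent of the number of columns.

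## 1 Introduction

The Littlestone dimension decides which binary classes can be learned under approximate differential privacy [ABLMM22]. The quantitative form of this statement has improved quickly. For Littlestone dimension $d$, the sample complexity of private PAC learning went from $\widetilde O(d^6)$ [GGKM21] to $\widetilde O(d^5)$ [Lyu25] and then to $O(d\log d)$ [MY26]. Lyu [Lyu25] also gave a private online learner with a mistake bound polynomial in $d$.

**Learning versus sanitization.** A learner has to find one good hypothesis. A *sanitizer* [BLR13] has to estimate the count $h(S)=\sum_{x\in S}h(x)$ for all $h\in\mathcal H$ at once. Lyu's online learner is designed to avoid this harder task: it replaces an aggregate of all surviving hypotheses by a few samples from a sparse exponential mechanism.

A class can be sanitized if and only if its Littlestone dimension is finite [BLM20, GGKM21]. Much less is known about the achievable accuracy. Li, Wang and Ye [LWY25], refining [GGKM21], obtain error $\alpha n$ from $n=\widetilde O(d^6\sqrt{d^\star}/(\varepsilon\alpha^2))$ points, where $d^\star$ is the dual Littlestone dimension. For a fixed class this is an additive error of $\widetilde O(\sqrt n)$. The same rate is given by private multiplicative weights for finite classes [HR10].

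**Is discrepancy the answer?** For $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, define
$$D(m)=\max_{A\subseteq\mathcal X,\ |A|\le m}\ \min_{\chi\in\{\pm1\}^A}\ \max_{h\in\mathcal H}\Big|\sum_{x\in A}\chi(x)h(x)\Big| .$$
Reconstruction attacks force an error of roughly $D(n)$ [MN12]. For finite $\mathcal X$ and $\mathcal H$, the analogous lower bound on the *average* error is attained up to polylogarithmic factors [NTZ13]. Nikolov [Nik15] reduced the dependence on the domain to $(\log|\mathcal X|)^{1/4}$ and asked about the maximum error.

For the maximum error, Nikolov, Tang and Ullman [NTU26] achieve about $(nD(n))^{1/3}$, again with factors polynomial in $\log|\mathcal X|$ and $\log|\mathcal H|$. Such factors cannot simply be dropped. Thresholds on the real line have $D(n)=1$ and cannot be sanitized.

### 1.1 Our Contributions

A dataset is a multiset of at most $n$ points. Two datasets are neighbors if they differ by adding or removing one point. Let $\mathrm{opt}_{\mathcal H}(n,\varepsilon,\delta)$ be the infimum of all $E$ such that some $(\varepsilon,\delta)$-DP algorithm, on every dataset, estimates all counts within $E$ with probability at least $9/10$. We assume throughout that $0<\varepsilon\le1$, $0<\delta\le\varepsilon/20$ and $\varepsilon n\ge1$.

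**Characterizing the error of sanitization.** Our main result is the following upper bound.

**Theorem 1.** *Let $\mathcal H$ have Littlestone dimension $d\ge1$, and let $v$ be the larger of $1$ and its dual VC dimension. There is an $(\varepsilon,\delta)$-DP algorithm that, on every dataset $S$, outputs a dataset $\widehat S$ such that with probability at least $1-\delta$,*
$$\max_{h\in\mathcal H}|h(\widehat S)-h(S)|\le\frac{O(d+\log(n/\delta))^{12}}{\varepsilon}\cdot\min\Big\{D\big(\lceil\varepsilon n\sqrt v\rceil\big),\ 2v^{1/4}D\big(\lfloor\varepsilon n\rfloor\big)\Big\}.$$

Known lower-bound techniques complement it in two ways.

**Proposition 2.**

1. *Every class satisfies $\mathrm{opt}_{\mathcal H}(n,\varepsilon,\delta)\ge D(\lfloor\varepsilon n\rfloor)/\big(4\varepsilon(1+10\ln n)\big)$.*
2. *Neither $\sqrt v$ nor $v^{1/4}$ in Theorem 1 can be replaced by a smaller power of $v$, even if $12$ is replaced by a larger constant.*

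Since $D$ is monotone and subadditive, the two statements determine the rate of every Littlestone class.

**Corollary 3.** *Fix a class with $1\le d<\infty$ and constants $\varepsilon\in(0,1]$ and $c>0$. For large $n$,*
$$\Omega\big(D(n)/\log n\big)\le\mathrm{opt}_{\mathcal H}(n,\varepsilon,n^{-c})\le O\big(D(n)\log^{12}n\big).$$

The dimensions of a class do not determine this rate. Lines in the real plane have optimal error $\widetilde\Theta(n^{1/6})$, while lines in the plane over $\overline{\mathbb F}_2$ have optimal error $\widetilde\Theta(n^{1/4})$. Both classes have $d=v=2$ (see Section 7).

On a finite domain, $v\le\log_2|\mathcal X|$ whenever $|\mathcal X|\ge2$. Our sanitizer is then within a factor $(\log|\mathcal X|)^{1/4}\,\mathrm{poly}(d,\log(n/\delta))$ of optimal for the maximum error. This is the dependence on the domain that [Nik15] obtained for the average error.

**Discussions and new questions.** Our results are information-theoretic, and we make no claim about running time. We have not optimized the exponent $12$, and our power of $d$ is worse than that of [LWY25].

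For an individual class with very large $v$, a factor of up to $v^{1/4}$ separates our two bounds. By Proposition 2, the quantity $D(\varepsilon n)$ cannot close this gap. It remains open whether some finer quantity captures the optimal error within $\mathrm{poly}(d,\log(n/\delta))$.

**Technical contributions.** We show how to publish a long sequence of samples from a sparse exponential mechanism at a privacy cost governed by a factorization norm. This rests on Lemmas 8 and 9, which learn a factorization from independent rows without paying for the number of columns. That independence is what allows the optimal power of $v$.

## 2 Technique Overview

In this section we take $\varepsilon$ constant and suppress factors polynomial in $d$ and $\log(n/\delta)$.

**Boosting and its bottleneck.** The outer loop is boosting for queries [DRV10]. In each round, a distribution $\mu$ favors the hypotheses that earlier rounds answered badly. We sample $K$ hypotheses from $\mu$, answer them privately, and fit a synthetic dataset to the answers.

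Let $\Gamma\approx D(K)$ bound the factorization norm of any $K$ hypotheses. The sampled hypotheses can be answered with error about $\Gamma$, and we show that $K\approx n\sqrt v$ samples suffice for the fit to generalize.

The difficulty is that $\mu$ depends on the data. At target error $\eta$, one point changes the log-weights by about $1/\eta$. Composition over $K$ samples therefore requires $\eta\gtrsim\sqrt K$, however small the discrepancy is.

**Paying only for a residual.** Suppose we have public vectors with $\|B(x)\|\le1$ and $\|c(f)\|\lesssim\Gamma$. Write
$$f(x)=\langle c(f),B(x)\rangle+r(f,x).$$
We release $y=B(S)+\xi$ with Gaussian $\xi$, and weight $f$ according to the perturbed count
$$f(S)+\langle c(f),\xi\rangle=\langle c(f),y\rangle+\sum_{x\in S}r(f,x).$$
The left side shows that, for $\eta\gtrsim\Gamma$, the perturbation changes $\mu$ by only a constant factor. The right side shows that, given $y$, a point $x$ affects the weights only through $r(f,x)$. If $\mathbb E_{f\sim\mu}\,r(f,x)^2\lesssim\Gamma^2/k$, then about $k$ samples can be published privately.

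**Learning the factorization.** A suitable factorization depends on $\mu$, which is private. We build it by doubling. A factorization with squared residual $\Gamma^2/k$ lets us publish enough samples to learn one with squared residual $\Gamma^2/(2k)$. After $\log K$ levels we can publish $K$ samples.

The learner encloses the columns of the sample in an ellipsoid of minimum volume. A leave-one-out argument bounds the residual, and the slow growth of the volume bounds $\|c(f)\|$.

**Infinite classes.** The distribution $\mu$ is supported on a finite, data-dependent list. We use the rank of Moran and Yan [MY26] to ensure that the candidates created by additional points have negligible weight. Candidates need not belong to $\mathcal H$, so we also show that they inherit its discrepancy and, up to a factor of two, its dual growth function.

**Comparing with earlier work.** Using the sparse exponential mechanism as a sampler is the idea of [Lyu25], where each update draws $O(\log T)$ samples for time horizon $T$ and pays for them by composition. The rank, the rank bonus in the weights and Lemma 5 are from [MY26], with a change of parameter.

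Factorization mechanisms are standard [NTZ13, ENU20]. Online factorization of an arbitrary sequence of rows was introduced in [NTU26], with a loss polynomial in $\log|\mathcal X|$; see [NT26] for adaptively chosen queries. Our learner avoids that loss by exploiting exchangeability. Its leave-one-out identity is familiar from kernel regression [Zha03]. The splitting in Lemma 10 follows the analysis of the projection mechanism [NTZ13, Nik15].

## 3 Preliminaries

For a scalar or vector function $\phi$ on $\mathcal X$, write $\phi(S)=\sum_{x\in S}\phi(x)$. Unmarked norms are Euclidean. For a tuple $F=(f_1,\dots,f_t)$ of functions, the *column* of $x$ is $a_F(x)=(f_1(x),\dots,f_t(x))^\top$. The matrix of $F$ consists of its finitely many distinct columns.

The Littlestone dimension $\mathrm{LDim}$ is $-1$ for the empty class and at least $0$ otherwise. For $r\ge0$, it is at least $r+1$ exactly when some point splits the class into two parts of dimension at least $r$. It upper-bounds the VC dimension. The dual VC dimension is the largest $t$ for which some $F\in\mathcal H^t$ has all $2^t$ columns. It is less than $2^{d+1}$ [Ass83].

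### 3.1 Concentration and covering

**Proposition 4.** *Let $\widehat u$ be the average of $N$ i.i.d. variables in $[0,b]$ with mean $u$. With probability at least $1-2e^{-\kappa}$, both $\widehat u\le2u+2b\kappa/N$ and $u\le2\widehat u+2b\kappa/N$.*

This follows from Markov's inequality, because $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ for $Y\in[0,1]$. We also use three standard results.

* **Sauer's lemma.** A class of VC dimension at most $d$ has at most $(N+1)^d$ patterns on $N$ points.
* **The net theorem** [HW87]. For a set system of VC dimension at most $d$ on a finite set $Y$ and $\theta\le1/2$, some $O((d/\theta)\log(1/\theta))$ points meet every set of size at least $\theta|Y|$.
* **Sudakov's inequality** (see [Ver18]). A bounded set $V\subseteq\mathbb R^N$ can be covered by $\exp(O(w^2/\varrho^2))$ balls of radius $\varrho$. Here $w=\mathbb E\sup_{u\in V}\langle\zeta,u\rangle$ for a standard Gaussian vector $\zeta$.

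### 3.2 The factorization norm

The norm $\gamma_2(A)$ is the least $\gamma$ such that $A=UV$, where the rows of $U$ have norm at most $1$ and the columns of $V$ have norm at most $\gamma$. We use the following facts.

* $\gamma_2(A)$ is the maximum trace norm of $\mathrm{diag}(\pi)^{1/2}A\,\mathrm{diag}(\pi')^{1/2}$ over probability vectors $\pi,\pi'$ [LSS08].
* Every $j\times j$ matrix satisfies $|\det A|^{1/j}\le2\,\mathrm{herdisc}(A)$ [LSV86]. Here $\mathrm{herdisc}$ is the largest discrepancy of a subset of the columns.
* Stacking $b$ matrices of norm at most $\gamma$ vertically gives norm at most $\sqrt b\,\gamma$. To see this, stack the right factors and make the left factor block diagonal.

### 3.3 Parameters

For a sufficiently large absolute constant $C_0$, put
$$\kappa=\lceil C_0(d+\ln(n/\delta))\rceil,\qquad m=\lfloor\varepsilon n\rfloor,\qquad M=\lceil\varepsilon n\sqrt v\rceil,\qquad Q=\min\{D(M),2v^{1/4}D(m)\}.$$
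Note that $Q\ge1$. The remaining parameters are
$$J=\lceil\log_2M\rceil,\qquad N_j=2\kappa^32^j,\qquad K=N_J,\qquad p=\kappa^2K,$$
$$\Gamma=\kappa^{5/2}Q,\qquad T=\kappa^3,\qquad \sigma=\kappa^3/\varepsilon,\qquad \eta=\kappa^6\Gamma/\varepsilon .$$
Thus $2\kappa^3M\le K\le4\kappa^3M$.

Since $v<2^{d+1}$, we have $\ln M=O(\kappa/C_0)$. Taking $C_0$ large therefore ensures the following, which we use without further comment:

* $\kappa$ exceeds any required absolute constant;
* $d$ and $J+2$ are at most $\kappa/10^4$;
* each fixed polynomial in $n,M,\kappa,1/\delta$ that appears below is at most $e^{\kappa/4}$.

## 4 Candidate Lists for Littlestone Classes

For $f:\mathcal X\to\{0,1\}$ and $A\subseteq\mathcal X$, let $\mathcal H[f,A]=\{h\in\mathcal H:h|_A=f|_A\}$. Starting from $\mathcal U_{-1}=\{0,1\}^{\mathcal X}$, define for $0\le r\le d+1$
$$\mathcal U_r=\{f\in\mathcal U_{r-1}:\ \mathrm{LDim}(\mathcal H[f,A])\ge r\text{ whenever }|A|\le p-r\}.$$
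Put $\mathcal U=\mathcal U_0$. It consists of the functions that agree with some member of $\mathcal H$ on every set of at most $p$ points. In particular, $\mathcal H\subseteq\mathcal U$. We also have $\mathrm{LDim}(\mathcal U)\le d$, since each path of a mistake tree of depth $d+1$ involves at most $p$ points.

The *rank* $\rho(f)$ of $f\in\mathcal U$ is the largest $r$ with $f\in\mathcal U_r$. It lies in $\{0,\dots,d\}$, because $\mathcal U_{d+1}$ is empty. An *$A$-cell* is a class of the partition of $\mathcal U$ according to restrictions to $A$.

### 4.1 Functions of maximal rank

The next lemma is proved in [MY26] for $p=d+1$. We repeat the argument for our value of $p$.

**Lemma 5.** *In each cell, at most $(2p)^d$ functions attain the maximal rank of that cell.*

*Proof.* Call a finite family *good* if it has at least two members and, at every point, less than a $1/(2p)$ fraction of them take the minority value.

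A finite family with Littlestone dimension at most $k$ and more than $(2p)^k$ members contains a good subfamily. For $k=0$ there is no such family. For $k\ge1$, if the family is not good, some point splits it into two parts of size greater than $(2p)^{k-1}$. One part has dimension at most $k-1$, and induction applies.

If the lemma fails, some cell therefore contains a good family of functions of its maximal rank $r$. Let $b$ be their pointwise majority. On any set $A'$ of at most $p$ points, more than half of the family agrees with $b$. Hence two distinct members $f,f'$ do, and it follows that $b\in\mathcal U_r$.

Suppose $|A'|\le p-r-1$, and choose $x$ with $f(x)\ne f'(x)$. Both $\mathcal H[f,A'\cup\{x\}]$ and $\mathcal H[f',A'\cup\{x\}]$ have dimension at least $r$. So $\mathcal H[b,A']$ has dimension at least $r+1$, and $b\in\mathcal U_{r+1}$. But $b$ lies in the same cell as the family, a contradiction. ∎

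Let $\mathcal L(A)$ be the set of functions of maximal rank in their own $A$-cell.

**Corollary 6.** *Let $A\subseteq A'$ have size at most $n(T+1)$.*

1. *$|\mathcal L(A)|\le e^{\kappa^2/2}$ and $\mathcal L(A)\subseteq\mathcal L(A')$.*
2. *Every $f\in\mathcal U$ agrees on $A$ with some member of $\mathcal L(A)$.*
3. *Suppose $W(f)=\exp(\kappa^2\rho(f)+\phi(f|_A))$ for a real function $\phi$. Then the total weight of $\mathcal L(A')\setminus\mathcal L(A)$ is at most $e^{-\kappa}$ times the total weight of $\mathcal L(A)$.*

*Proof.* Lemma 5 and Sauer's lemma give $|\mathcal L(A)|\le(2p(|A|+1))^d\le e^{\kappa d}\le e^{\kappa^2/2}$. A function of maximal rank in a cell keeps this property in any smaller cell that contains it. This proves Item 1, and Item 2 is immediate.

Each $f\notin\mathcal L(A)$ agrees on $A$ with some $f'\in\mathcal L(A)$ of larger rank, so $W(f)\le e^{-\kappa^2}W(f')$. Summing over at most $e^{\kappa^2/2}$ functions gives Item 3. ∎

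### 4.2 What the candidates inherit

**Lemma 7.** *The matrix of any tuple of at most $2K$ members of $\mathcal U$ has $\gamma_2$ norm at most $\Gamma$. It has at most $2(2K+1)^v$ distinct columns.*

*Proof.* First consider at most $u$ rows, where $u\in\{m,M\}$. We use the determinant argument of [MNT20]. A $j\times j$ submatrix involves $j\le u\le p$ points, so its rows are restrictions of members of $\mathcal H$. Its determinant is therefore at most $(2D(u))^j$ in absolute value.

Scale the rows and columns by probability vectors as in Section 3.2, and let $s_1\ge s_2\ge\cdots$ be the singular values. By Cauchy–Binet, $s_1^2\cdots s_j^2$ is at most the sum of the squared $j\times j$ minors of the scaled matrix. The $j$-th elementary symmetric polynomial of a probability vector is at most $1/j!$. Hence
$$s_j^{2j}\le(2D(u))^{2j}/(j!)^2,\qquad\text{so}\qquad s_j\le2eD(u)/j .$$
Summing over $j\le u$ gives $\gamma_2\le2e(1+\ln u)D(u)$.

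Now split $2K\le8\kappa^3M$ rows into blocks. We can use at most $8\kappa^3$ blocks of size $M$, or at most $8\kappa^3\lceil M/m\rceil\le32\kappa^3\sqrt v$ blocks of size $m$. The better choice gives
$$\gamma_2\le2e(1+\ln M)\sqrt{8\kappa^3}\,Q\le\Gamma .$$

For the second statement, let $Y$ contain one point for each distinct column. For each row $f_i$, the sets $\{x\in Y:h(x)\ne f_i(x)\}$, $h\in\mathcal H$, form a system of VC dimension at most $d$. It has a $1/(4K)$-net $A_i$ of size $O(dK\log K)\le p$.

Choose $h_i\in\mathcal H[f_i,A_i]$. Then $h_i$ differs from $f_i$ on fewer than $|Y|/(4K)$ points of $Y$. Replacing every $f_i$ by $h_i$ thus preserves the columns of at least half of $Y$. Sauer's lemma for the dual of $\mathcal H$ gives $|Y|/2\le(2K+1)^v$. ∎

## 5 Learning from Random Rows

This section does not involve privacy. Throughout, $\mu$ is an arbitrary finitely supported distribution on $\mathcal U$, and the procedures access it only through samples.

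### 5.1 A canonical ellipsoid

Let $F$ be a tuple of $t\le2K$ members of $\mathcal U$. Call a symmetric $t\times t$ matrix $\Sigma$ *feasible* for $F$ if
$$\Sigma\succeq I,\qquad\Sigma_{ii}\le2\ \text{ for all }i,\qquad a_F(x)a_F(x)^\top\preceq\Gamma^2\Sigma\ \text{ for all }x .$$
If $UV$ is a factorization supplied by Lemma 7, then $I+UU^\top$ is feasible. The feasible set is compact. Principal submatrices of a feasible matrix are feasible for the corresponding subtuples.

In terms of $P=\Sigma^{-1}\succ0$, the conditions read
$$P\preceq I,\qquad e_ie_i^\top\preceq2P,\qquad a_F(x)^\top Pa_F(x)\le\Gamma^2 .$$
These conditions are convex, and $\ln\det P$ is strictly concave. Hence there is a unique feasible matrix $\Sigma_F$ of minimum determinant. By uniqueness, permuting $F$ permutes the rows and columns of $\Sigma_F$ in the same way.

Put $\Psi(F)=\ln\det\Sigma_F$. The condition $\Sigma_F\succeq I$ and Hadamard's inequality give $0\le\Psi(F)\le t\ln2$.

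### 5.2 Learning a factorization

A *sketch* is a pair of maps $B$ on $\mathcal X$ and $c$ on $\mathcal U$, with values in a common finite-dimensional Euclidean space, such that $\|B(x)\|\le1$ for every $x$. Its *residual* is
$$r(f,x)=f(x)-\langle c(f),B(x)\rangle .$$

**Lemma 8.** *Let $1\le k\le K$. From $2k$ independent samples of $\mu$, one can construct a random sketch such that, for an independent $f\sim\mu$ and every fixed $x\in\mathcal X$,*
$$\mathbb E\,\|c(f)\|^2\le5\Gamma^2\qquad\text{and}\qquad\mathbb E\,r(f,x)^2\le4\Gamma^2/k .$$
*The expectations are over both the sketch and $f$.*

*Proof.* Choose $t$ uniformly from $\{k,\dots,2k-1\}$. Let $F$ consist of the first $t$ samples, and let $\Sigma=\Sigma_F$. For $f\in\mathcal U$, let $F^+=(F,f)$ and write
$$\Sigma_{F^+}=\begin{pmatrix}\Sigma'&q\\q^\top&q_0\end{pmatrix},\qquad\alpha_f=(\Sigma')^{-1}q,\qquad\omega=q_0-\alpha_f^\top\Sigma'\alpha_f .$$
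The last row of $P^+=\Sigma_{F^+}^{-1}$ is $(-\alpha_f^\top,1)/\omega$. Since $P^+\preceq I$ and $q_0\le2$, we have $1\le\omega\le2$ and $\alpha_f^\top\Sigma'\alpha_f\le1$. Define
$$B(x)=\Sigma^{-1/2}a_F(x)/\Gamma,\qquad c(f)=\Gamma\,\Sigma^{1/2}\alpha_f .$$
The map $B$ does not depend on $f$, and feasibility gives $\|B(x)\|\le1$.

*The residual.* We have
$$r(f,x)=f(x)-\alpha_f^\top a_F(x)=\omega\,\big(P^+a_{F^+}(x)\big)_{t+1}.$$
Since $P^+\preceq I$,
$$\|P^+a_{F^+}(x)\|^2\le a_{F^+}(x)^\top P^+a_{F^+}(x)\le\Gamma^2 .$$
Given $t$, the entries of $F^+$ are i.i.d., so the coordinates of $P^+a_{F^+}(x)$ are exchangeable. Therefore $\mathbb E[r(f,x)^2\mid t]\le4\Gamma^2/(t+1)\le4\Gamma^2/k$.

*The coefficients.* Let $\lambda_1\ge\dots\ge\lambda_t>0$ be the eigenvalues of $\Sigma(\Sigma')^{-1}$. Then $\Sigma\preceq\lambda_1\Sigma'$, so $\|c(f)\|^2\le\lambda_1\Gamma^2$.

The matrix $\Sigma'$ is feasible for $F$. By optimality, the derivative of $\ln\det$ at $\Sigma^{-1}$ in the direction $(\Sigma')^{-1}-\Sigma^{-1}$ is nonpositive. This says that $\sum_i\lambda_i\le t$. Also, $\det\Sigma_{F^+}=\omega\det\Sigma'\ge\det\Sigma'$. Together these give
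$$\sum_i(\lambda_i-1-\ln\lambda_i)\le\ln\det\Sigma'-\ln\det\Sigma\le\Psi(F^+)-\Psi(F).$$
Each summand is nonnegative, and $\lambda-1-\ln\lambda\ge\lambda/2-\ln2$ for all $\lambda>0$. Hence
$$\lambda_1\le2\ln2+2\big(\Psi(F^+)-\Psi(F)\big).$$

Let $\overline\Psi_t$ be the expectation of $\Psi$ on $t$ independent samples. Averaging over $t$ telescopes:
$$\mathbb E[\Psi(F^+)-\Psi(F)]=(\overline\Psi_{2k}-\overline\Psi_k)/k\le2\ln2 .$$
Thus $\mathbb E\lambda_1\le6\ln2<5$. ∎

For privacy we need a guarantee that holds with high probability. We obtain it by discarding a few rows and letting each column choose among several sketches.

**Lemma 9.** *Let $1\le k\le K$. From $2\kappa^3k$ independent samples of $\mu$, one can construct a sketch and a set $\mathcal G\subseteq\mathcal U$ with the following properties.*

1. *For all $f\in\mathcal G$ and all $x$, we always have $\|c(f)\|\le10\kappa^{3/2}\Gamma$ and $|r(f,x)|\le11\kappa\Gamma$.*
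2. *For each fixed $x$, with probability at least $1-e^{-\kappa/2}$,*
$$\mu(\mathcal G)\ge1-8/\kappa\qquad\text{and}\qquad\mathbb E_{f\sim\mu}\big[\mathbf 1_{\mathcal G}(f)\,r(f,x)^2\big]\le1000\,\Gamma^2/k .$$

*Proof.* Run Lemma 8 independently $\kappa$ times, obtaining sketches $(B^i,c^i)$ with residuals $r^i$. Let $\mathcal G^i=\{f:\|c^i(f)\|\le10\kappa\Gamma\}$. Use $\kappa^3k$ further samples for validation, as follows.

* Keep copy $i$ if at most a $3/\kappa^2$ fraction of the validation sample lies outside $\mathcal G^i$.
* Let $\mathcal G$ be the intersection of the kept sets $\mathcal G^i$. Let $c(f)$ be the concatenation of the kept vectors $c^i(f)$.
* For each $x$, let $i(x)$ be the first kept copy that minimizes the validation average of $\mathbf 1_{\mathcal G^i}(f)\,r^i(f,x)^2$. Let $B(x)$ equal $B^{i(x)}(x)$ in block $i(x)$ and zero in the other blocks.

If no copy is kept, take $B=c=0$ and $\mathcal G=\mathcal U$. Otherwise $r(f,x)=r^{i(x)}(f,x)$. Item 1 holds in both cases.

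Fix $x$. By Markov's inequality, each copy satisfies both
$$\mu(\mathcal U\setminus\mathcal G^i)\le1/(2\kappa^2)\qquad\text{and}\qquad\mathbb E_\mu\,r^i(f,x)^2\le40\Gamma^2/k$$
with probability at least $4/5$. So some copy $i^*$ satisfies both, except with probability $5^{-\kappa}$.

Apply Proposition 4 to the two validation averages of each copy. For the fraction outside $\mathcal G^i$, the additive term is at most $2/\kappa^2$. For the squared residual we may take $b=121\kappa^2\Gamma^2$, and the additive term is $242\Gamma^2/k$. All these comparisons hold except with probability $4\kappa e^{-\kappa}$.

When they hold, copy $i^*$ is kept, and every kept copy has $\mu(\mathcal U\setminus\mathcal G^i)\le8/\kappa^2$. Hence $\mu(\mathcal G)\ge1-8/\kappa$. The validation average of the squared residual is at most $322\Gamma^2/k$ for $i^*$, and hence also for $i(x)$. The corresponding expectation for $i(x)$ is then at most $886\Gamma^2/k$. ∎

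### 5.3 Fitting a dataset

The next lemma is the only place where a power of $v$ is needed.

**Lemma 10.** *Draw $f_1,\dots,f_K$ independently from $\mu$. With probability at least $1-e^{-\kappa}$, every two datasets $S,S'$ with $\max_i|f_i(S)-f_i(S')|\le\eta$ satisfy*
$$\mu\{f:|f(S)-f(S')|>3\eta\}\le1/200 .$$

*Proof.* We first bound a covering number and then symmetrize.

*Covering.* Fix $F\in\mathcal U^{2K}$, and let $V=\{a_F(S)-a_F(S')\}$, where $S,S'$ range over all datasets. Put $\varrho=\eta\sqrt K/200$. We claim that $V$ is covered by $e^{5K/\kappa}$ balls of radius $2\varrho$.

Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\Sigma_F$ with eigenvalue at most $\kappa^2$. Since $\mathrm{tr}\,\Sigma_F\le4K$, the rank of $I-\Pi$ is at most $4K/\kappa^2$. Vectors in $V$ have norm at most $n\sqrt{2K}$. The volume bound therefore covers $(I-\Pi)V$ by $(600n)^{4K/\kappa^2}\le e^{4K/\kappa}$ balls of radius $\varrho$.

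For every $x$,
$$\|\Pi a_F(x)\|^2\le\kappa^2\,a_F(x)^\top\Sigma_F^{-1}a_F(x)\le\kappa^2\Gamma^2 .$$
By Lemma 7 there are at most $2(2K+1)^v$ columns. The standard bound on the maximum of finitely many Gaussians gives
$$\mathbb E\sup_{u\in\Pi V}\langle\zeta,u\rangle\le2n\,\mathbb E\max_x|\langle\zeta,\Pi a_F(x)\rangle|\le2n\kappa\Gamma\sqrt{2v\kappa}.$$
By Sudakov's inequality, the logarithm of the $\varrho$-covering number of $\Pi V$ is
$$O\Big(\frac{n^2v\kappa^3\Gamma^2}{\eta^2K}\Big)=O\Big(\frac{M^2}{\kappa^9K}\Big)\le\frac K\kappa .$$
Adding the centers of the two covers proves the claim.

*Symmetrization.* Draw $K$ further samples. If the conclusion fails for the first sample, then with conditional probability at least $1/2$ the following event occurs for the combined tuple: some $u\in V$ has $|u_i|\le\eta$ on the whole first half, and $|u_i|>3\eta$ on at least $K/400$ coordinates of the second half.

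To bound the probability of this event, fix the $2K$ samples and their cover. Swap positions $i$ and $K+i$ independently with probability $1/2$ for each $i$.

A center $\widetilde u$ within $2\varrho$ of $u$ differs from $u$ by more than $\eta$ in at most $K/10^4$ coordinates. So, on the event above, the set $\{i:|\widetilde u_i|>2\eta\}$ has at least $23K/10^4$ more elements in the second half than in the first. For a fixed center, Hoeffding's inequality bounds the probability of this by $\exp(-2K/10^6)$.

The failure probability is therefore at most $2\exp(5K/\kappa-2K/10^6)\le e^{-\kappa}$. ∎

## 6 The Private Sanitizer

**Algorithm overview.** The algorithm runs for $T$ rounds and produces a dataset $S_t$ in round $t$. Define
$$\psi(z)=\min\Big\{1,\frac{|z|}{T\eta}\Big\},\qquad W_t(f,z)=\exp\Big(\kappa^2\rho(f)+\sum_{s<t}\psi\big(z-f(S_s)\big)\Big).$$
The function $\ln W_t(f,\cdot)$ is $1/\eta$-Lipschitz.

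For the analysis, we give the algorithm an extra input. This is an *anchor set* $A\supseteq\mathrm{supp}(S)$ with $|A|\le n$. The sanitizer of Theorem 1 uses $A=\mathrm{supp}(S)$.

> **Algorithm 1.** Input: a dataset $S$ and an anchor set $A$.
>
> For $t=1,\dots,T$:
>
> 1. Let $A_t=A\cup\bigcup_{s<t}\mathrm{supp}(S_s)$. Set $B_0=c_0=0$ and $\mathcal G_0=\mathcal U$.
> 2. For $j=0,\dots,J$:
>    * (a) Publish $y_j=B_j(S)+\xi_j$, where $\xi_j\sim\mathcal N(0,\sigma^2I)$.
>    * (b) Let $\mathcal V_j=\mathcal L(A_t)\cap\mathcal G_0\cap\dots\cap\mathcal G_j$. If it is empty, halt and output the empty dataset.
>    * (c) Publish $N_j$ independent draws from the distribution on $\mathcal V_j$ given by
>    $$\mu_j(f)\propto W_t\big(f,\ f(S)+\langle c_j(f),\xi_j\rangle\big).$$
>    * (d) If $j<J$, apply Lemma 9 with $k=2^j$ to these draws, using public coins. Call the result $(B_{j+1},c_{j+1},\mathcal G_{j+1})$.
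> 3. Let $F$ be the $K$ draws of level $J$. Publish $y=\Sigma_F^{-1/2}a_F(S)/\Gamma+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$.
> 4. Let $S_t$ be a dataset that minimizes $\|a_F(S_t)-\Gamma\Sigma_F^{1/2}y\|_\infty$.
>
> Output a dataset $\widehat S$ such that, for every $h\in\mathcal H$, more than half of the rounds satisfy $|h(\widehat S)-h(S_t)|<T\eta$. If there is none, output the empty dataset.

In Step 4 we use one fixed representative point for each column of $F$, and break ties by a fixed order. The output is a fixed function of $S_1,\dots,S_T$. The *transcript* consists of everything published. For a given anchor set, its discrete part takes finitely many values, so no measurability issue arises.

**Regular executions.** Fix a point $x\in\mathcal X$. Within a round, let $r_j$ be the residual of $(B_j,c_j)$. Call level $j$ *regular* if the following two conditions hold.

* **(R1)** $|\langle c_j(f),\xi_j\rangle|\le\eta$ for all $f\in\mathcal V_j$.
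* **(R2)** If $j\ge1$, then $\mu_{j-1}(\mathcal G_j)\ge1-8/\kappa$ and $\mathbb E_{\mu_{j-1}}[\mathbf 1_{\mathcal G_j}(f)\,r_j(f,x)^2]\le1000\,\Gamma^2/2^{j-1}$.

Given $S$, $A$ and $x$, both conditions are determined by the transcript *before* the draws of level $j$.

**Claim 11.** *The probability that the algorithm reaches an irregular level is at most $\delta/16$.*

*Proof.* The set $\mathcal V_j$ and the map $c_j$ are fixed before $\xi_j$ is drawn. For $f\in\mathcal V_j$, the Gaussian $\langle c_j(f),\xi_j\rangle$ has standard deviation at most $10\kappa^{3/2}\Gamma\sigma\le\eta/(2\kappa)$. By Corollary 6, (R1) fails with probability at most $e^{\kappa^2/2}\cdot2e^{-2\kappa^2}\le e^{-\kappa/2}$.

Conditionally on the past, the draws of level $j-1$ are i.i.d. from $\mu_{j-1}$. By Lemma 9, (R2) fails with probability at most $e^{-\kappa/2}$. There are at most $\kappa^4$ levels in total, and $2\kappa^4e^{-\kappa/2}\le\delta/16$. ∎

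Let $\mu$ denote the unperturbed distribution of the round: $\mu(f)\propto W_t(f,f(S))$ on $\mathcal L(A_t)$.

**Claim 12.** *Suppose levels $0,\dots,j$ of a round are regular. Then:*

1. *$\mu(\mathcal V_j)\ge0.99$, so the algorithm does not halt at level $j$;*
2. *$\mu(f)/8\le\mu_j(f)\le8\mu(f)$ for all $f\in\mathcal V_j$;*
3. *$N_j\,\mathbb E_{\mu_j}r_j(f,x)^2\le\kappa^4\Gamma^2$.*

*Proof.* We use induction on $j$. We have $\mu(\mathcal V_0)=1$. For $1\le i\le j$, Item 2 at level $i-1$ and (R2) give $\mu(\mathcal V_{i-1}\setminus\mathcal V_i)\le64/\kappa$. Item 1 follows because $64J/\kappa\le0.01$.

By (R1), the perturbation multiplies each weight on $\mathcal V_j$ by a factor in $[1/e,e]$. So $\mu_j$ is pointwise within a factor $e^2$ of $\mu(\cdot\mid\mathcal V_j)$. Since $e^2/0.99<8$, Item 2 follows.

For $j=0$, Item 3 holds because $|r_0|\le1$. For $j\ge1$, Item 2 at levels $j-1$ and $j$ gives $\mu_j\le64\,\mathbf 1_{\mathcal G_j}\,\mu_{j-1}$. By (R2), the left side of Item 3 is at most $256000\,\kappa^3\Gamma^2\le\kappa^4\Gamma^2$. ∎

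### 6.1 Privacy Analysis

Let $\mathbb P_{S,A}$ be the law of the transcript. We first change the dataset with the anchor set fixed, and then change the anchor set.

**Lemma 13.** *Let $S,S'$ be neighbors whose supports lie in an anchor set $A$. For every event $O$,*
$$\mathbb P_{S,A}(O)\le e^\varepsilon\,\mathbb P_{S',A}(O)+\delta/2 .$$

*Proof.* Let $x$ be the point in which the datasets differ, and define regularity with respect to $S$, $A$ and $x$. Given the same transcript so far, the two executions have the same $W_t$, $\mathcal V_j$, $B_j$ and $c_j$.

The log-likelihood ratio of the transcript is the sum of the conditional log-likelihood ratios $\ell$ of the Gaussian releases and the individual draws. As in concentrated differential privacy [BS16], we bound their exponential moments under $\mathbb P_{S,A}$. We use the order $\lambda=\kappa/\varepsilon\ge1$.

*Gaussian releases.* In Steps 2(a) and 3, the two means differ by a vector of norm at most $1$. Thus, conditionally on the past,
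$$\mathbb Ee^{\lambda\ell}\le\exp\Big(\frac{\lambda(\lambda+1)}{2\sigma^2}\Big)\le\exp(\kappa^{-4}).$$
There are at most $T(J+2)\le\kappa^4$ such releases.

*Draws.* Given $y_j$, the second argument of $W_t$ in Step 2(c) is
$$\langle c_j(f),y_j\rangle+\sum_{x'\in S}r_j(f,x').$$
Let $g(f)$ be the log-weight of $f$ under $S$ minus its log-weight under $S'$. The Lipschitz bound gives $|g(f)|\le|r_j(f,x)|/\eta$. By Lemma 9, $\lambda|g(f)|\le11/\kappa^4\le1$ on $\mathcal V_j$.

A draw $f$ has $\ell=g(f)+\ln\mathbb E_{\mu_j}e^{-g}$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb Ee^{\lambda\ell}=\mathbb Ee^{\lambda g}\,\big(\mathbb Ee^{-g}\big)^\lambda\le\exp\big((\lambda^2+\lambda)\,\mathbb Eg^2\big)\le\exp\big(2\lambda^2\,\mathbb Eg^2\big).$$
If all levels so far are regular, Claim 12 bounds the last exponent by
$$\frac{2\lambda^2\kappa^4\Gamma^2}{\eta^2N_j}=\frac2{\kappa^6N_j}.$$
Summed over the $N_j$ draws of each of at most $\kappa^4$ levels, these bounds total at most $1$.

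*Combining the steps.* Let $\Lambda$ be the sum of the terms $\ell$, stopped just before the draws of the first irregular level. Whether a step is included is determined before that step. Iterated conditioning therefore gives $\mathbb Ee^{\lambda\Lambda}\le e^2$, and so $\Pr[\Lambda>\varepsilon]\le e^{2-\kappa}$.

By Claim 11, the full log-likelihood ratio exceeds $\varepsilon$ with probability at most $e^{2-\kappa}+\delta/16\le\delta/2$. This implies the lemma. ∎

**Lemma 14.** *For anchor sets $A\subseteq A'$ of the same dataset $S$, the total variation distance between $\mathbb P_{S,A}$ and $\mathbb P_{S,A'}$ is at most $\delta/8$.*

*Proof.* Couple the two executions for as long as their transcripts agree. Define $\mu$, $\mu_j$ and regularity in the execution with anchor set $A'$, for an arbitrary fixed $x$.

Only the draws can differ. A draw with anchor set $A$ has the law $\mu_j$ conditioned on $\mathcal L(A_t)$. The weight $W_t(f,f(S))$ has the form required by Corollary 6(3) for the set $A_t$. Hence $\mu$ puts mass at most $e^{-\kappa}$ outside $\mathcal L(A_t)$.

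While all levels are regular, Claim 12 shows that $\mu_j$ puts mass at most $8e^{-\kappa}$ outside $\mathcal L(A_t)$. So neither execution halts, and each draw can be coupled except with probability $8e^{-\kappa}$. There are at most $2KT$ draws. By Claim 11, the distance is at most $16KTe^{-\kappa}+\delta/16\le\delta/8$. ∎

For neighbors $S,S'$, let $A$ be the support of the larger one. The two lemmas give
$$\mathbb P_{S,\mathrm{supp}(S)}(O)\le e^\varepsilon\,\mathbb P_{S',\mathrm{supp}(S')}(O)+\frac\delta2+(1+e)\frac\delta8\le e^\varepsilon\,\mathbb P_{S',\mathrm{supp}(S')}(O)+\delta .$$
The output is a function of the transcript, so the sanitizer is $(\varepsilon,\delta)$-DP.

### 6.2 Utility Analysis

**Claim 15.** *With probability at least $1-\delta$, the algorithm completes all rounds, and every round satisfies $\mathbb E_{f\sim\mu}\,\psi\big(f(S)-f(S_t)\big)\le0.06$.*

*Proof.* Each coordinate of $\Gamma\Sigma_F^{1/2}y-a_F(S)$ is a centered Gaussian with variance at most $2\sigma^2\Gamma^2$. Since $\eta=\kappa^3\sigma\Gamma$, all $K$ coordinates have absolute value at most $\eta/2$, except with probability $e^{-\kappa}$.

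The vector $a_F(S)$ is attained by one of the datasets considered in Step 4. Hence $\|a_F(S_t)-a_F(S)\|_\infty\le\eta$. Lemma 10, applied to $\mu_J$, then gives
$$\mu_J\{f:|f(S)-f(S_t)|>3\eta\}\le1/200,$$
except with a further probability $e^{-\kappa}$.

These events hold in all rounds, and all levels are regular, except with probability $2Te^{-\kappa}+\delta/16\le\delta$. In that case Claim 12 gives
$$\mu\{f:|f(S)-f(S_t)|>3\eta\}\le0.01+8/200=0.05 .$$
The expectation of $\psi$ is thus at most $0.05+3/T\le0.06$. ∎

**Completing the proof of Theorem 1.** Assume the event of Claim 15. For $1\le t\le T+1$, define
$$Z_t=\sum_{f\in\mathcal L(A_t)}W_t(f,f(S)).$$
By Corollary 6, $Z_1\le\exp(\kappa^2/2+\kappa^2d)\le e^{T/5}$.

In round $t$, each weight is multiplied by $e^\psi\le\min\{1+2\psi,e\}$. Before this multiplication, the new candidates in $\mathcal L(A_{t+1})\setminus\mathcal L(A_t)$ have total weight at most $e^{-\kappa}Z_t$, by Corollary 6(3). Therefore
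$$Z_{t+1}\le(1+0.12+e^{1-\kappa})\,Z_t\le e^{1/5}Z_t,\qquad\text{so}\qquad Z_{T+1}\le e^{2T/5}.$$

Every $h\in\mathcal H$ agrees on $A_{T+1}$ with some $f\in\mathcal L(A_{T+1})$. Since $\rho(f)\ge0$,
$$\sum_{t=1}^T\psi\big(h(S)-h(S_t)\big)\le\ln W_{T+1}(f,f(S))\le2T/5 .$$
Hence $|h(S)-h(S_t)|<T\eta$ in more than half of the rounds. In particular, $S$ itself meets the output condition, so the algorithm outputs some $\widehat S$ that meets it.

For each $h$, the majority of rounds for $S$ and the majority for $\widehat S$ share a round. It follows that
$$|h(\widehat S)-h(S)|<2T\eta=2\kappa^{23/2}Q/\varepsilon\le\kappa^{12}Q/\varepsilon .$$
Together with Section 6.1, this proves Theorem 1. ∎

## 7 Lower Bounds and Examples

*Proof of Proposition 2(1).* This is the reconstruction argument of [MN12], stated for our parameters. Suppose an $(\varepsilon,\delta)$-DP algorithm has error at most $E$ with probability at least $9/10$. Put $w=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$.

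We claim that every nonempty $Y\subseteq\mathcal X$ with $|Y|\le m$ has a partial coloring in $\{-1,0,1\}^Y$ with at least $|Y|/10$ nonzero entries and discrepancy at most $2E/w$.

Suppose not. Draw $u\in\{0,1\}^Y$ uniformly, and let $S_u$ contain $w$ copies of each $x$ with $u_x=1$. This dataset has size at most $wm\le n$. From the algorithm's answers, decode any $u'$ for which the counts of $S_{u'}$ are within $E$ of them, if one exists.

When the answers are accurate, $u-u'$ has discrepancy at most $2E/w$, and so has fewer than $|Y|/10$ nonzero entries. The expected fraction of incorrectly decoded bits is therefore at most $1/5$.

By group privacy, the decoder is $(1,e/20)$-DP with respect to one bit of $u$. Each bit is thus decoded incorrectly with probability at least $(1-e/20)/(1+e)>1/5$. This contradiction proves the claim.

Applying the claim repeatedly to the uncolored points colors all of $Y$ in at most $1+10\ln m$ steps. Hence $D(m)\le4\varepsilon E(1+10\ln n)$. ∎

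*Proof of Proposition 2(2).* Let $\mathcal H$ consist of the $v$ coordinate functions on $\{0,1\}^v$. Its dual VC dimension is $v$, and $d\le\log_2v$. A random coloring shows that $D(u)=O(\sqrt{u\log v})$.

Bun, Ullman and Vadhan [BUV14] show that estimating the $v$ coordinate means within $1/3$ requires $\widetilde\Omega(\sqrt v)$ points under $(1,o(1/n))$-DP with respect to replacing one point. Take $\varepsilon=1/2$ and $\delta=n^{-2}$, which implies that form of privacy. Then for some $n=\widetilde\Theta(\sqrt v)$, we have $\mathrm{opt}_{\mathcal H}\ge n/3=\widetilde\Omega(v^{1/2})$.

For these parameters $d+\log(n/\delta)=O(\log v)$. Moreover,
$$D(\lceil nv^c\rceil)=\widetilde O(v^{1/4+c/2})\qquad\text{and}\qquad v^{c'}D(n)=\widetilde O(v^{1/4+c'}).$$
An upper bound of either form therefore needs $c\ge1/2$ or $c'\ge1/4$, respectively. ∎

**Lines in a plane.** Over any infinite field, the class of lines in the plane has $d=v=2$. By Corollary 3, it remains to determine $D$.

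Over $\mathbb R$, Chazelle and Lvov [CL01] proved $D(n)=\Omega(n^{1/6})$. For the upper bound, the Szemerédi–Trotter theorem [ST83] implies that the incidence graph of $n$ points and any finite set of lines has degeneracy $O(n^{1/3})$. Its matrix is thus the sum of a matrix with $O(n^{1/3})$ ones per row and a matrix with $O(n^{1/3})$ ones per column. This gives $\gamma_2=O(n^{1/6})$. A matrix with $N$ distinct rows has hereditary discrepancy $O(\gamma_2\sqrt{\log N})$ [MNT20], and here $N=O(n^2)$. So $D(n)=\widetilde\Theta(n^{1/6})$.

Over $\overline{\mathbb F}_2$, let $q$ be a power of two with $q^2\le n<4q^2$. Any coloring $\chi$ of $\mathbb F_q^2$ satisfies
$$\sum_{\ell}\chi(\ell)^2=q^3+\Big(\sum_x\chi(x)\Big)^2\ge q^3,$$
where $\ell$ ranges over the $q^2+q$ lines of $\mathbb F_q^2$. Thus $D(n)\ge\sqrt{q/2}=\Omega(n^{1/4})$. Conversely, a class with $O(N^2)$ patterns on every $N$ points has $D(n)=O(n^{1/4})$ [Mat95].
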